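# Sharp Restricted Eigenvalue Thresholds for Autoregressive and Related Gaussian Designs at Sublinear Sparsity

Claude

*Autonomous unpublished manuscript*

## Abstract

Raskutti, Wainwright and Yu showed that correlated Gaussian designs satisfy the restricted nullspace and eigenvalue conditions of order $k$ once the sample size $n$ exceeds a covariance-dependent multiple of $k\log p$. We determine how far this requirement can be lowered for their first example, Toeplitz covariance. Suppose that the rows are i.i.d., the covariance has a fixed continuous positive spectral density, $k\to\infty$ and $k/p\to0$. We prove that each condition has a sharp threshold at $n=2\tau^*k\log(p/k)$, with $\tau^*$ given by a variational formula. For the nullspace condition, $2\tau^*$ is never below the Donoho–Tanner constant $2e$, and we characterize equality. When $\Sigma_{ij}=a^{|i-j|}$ with $0\le a<1$, equality holds exactly for $a\le1/(2e-1)$. For $a\ge0.36$ the constant is $2b/\log b$, where $b=(1+a)/(2a)$. For this family we also find the order of the nullspace threshold uniformly in $a$ and $2\le k\le p/2$. It saturates at $\sqrt{kp}$ as $a\to1$.

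**Keywords:** basis pursuit, restricted eigenvalue, Toeplitz covariance, phase transition, second moment method

## 1. Introduction

Guarantees for basis pursuit and the Lasso rest on conditions on the design matrix. The restricted nullspace (RN) condition characterizes exact recovery of all $k$-sparse vectors, and the restricted eigenvalue (RE) condition controls the error under noise. Raskutti et al. (2010) proved that a Gaussian design with unit variances inherits the RE condition from its covariance when
$$n\ge c\,\frac{(1+\alpha)^2}{\gamma^2}\,k\log p.\tag{1}$$
Here $\alpha$ is the aperture of the relevant cone and $\gamma$ is the population RE constant. Their first example is the autoregressive covariance $\Sigma_{ij}=a^{|i-j|}$, for which (1) deteriorates steadily as $a$ grows.

A sufficient condition does not tell us what correlation really costs. For independent covariates, Donoho and Tanner (2009) showed that about $2e\,k\log(p/k)$ samples give the RN condition at sublinear sparsity. Does every nonzero correlation increase this constant? Can correlation decrease it? Does the required sample size keep growing as $a\to1$?

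We answer the first two questions for every Toeplitz covariance with a fixed continuous positive spectral density, by finding the exact threshold as $k\to\infty$ and $k/p\to0$. Such correlation never lowers the constant $2e$, and weak correlation leaves it unchanged. In the autoregressive model, the constant starts to increase precisely at $a=1/(2e-1)\approx0.225$. A second, non-asymptotic theorem answers the third question up to universal factors.

Section 2 fixes notation. Section 3 contains the results, a comparison with earlier work, and examples. Sections 4 and 5 prove the two theorems, using standard facts collected in Appendix B.

## 2. Background

We first recall the two conditions and then describe the designs.

### 2.1 Restricted Nullspace and Eigenvalue Conditions

Fix $\alpha\ge1$. For a finitely supported vector $v$ indexed by $\mathbb Z$, define the margin
$$\Delta_m(v):=\max_{|S|=m}\{\alpha\|v_S\|_1-\|v_{S^c}\|_1\}.$$
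The RE constant of order $k$ of $X\in\mathbb R^{n\times p}$ is
$$\gamma_k(X):=\min\{\|Xv\|_2/\sqrt n:\ v\in\mathbb R^p,\ \|v\|_2=1,\ \Delta_k(v)\ge0\}.$$
For $\alpha=1$, the statement $\gamma_k(X)>0$ is the RN condition. It holds exactly when basis pursuit recovers every $k$-sparse vector (Cohen et al., 2009). For $\alpha=3$, a lower bound on $\gamma_k(X)$ gives error bounds for the Lasso (Bickel et al., 2009).

### 2.2 Toeplitz Covariances

Let $f$ be a continuous, even, strictly positive function on $[-\pi,\pi]$ with mean one, minimum $f_-$ and maximum $f_+$. Put
$$\Sigma_{ij}=\frac1{2\pi}\int_{-\pi}^{\pi}\cos((i-j)x)f(x)\,dx,\qquad \|v\|_\Sigma^2=v^T\Sigma v.$$
Then $f_-\|v\|_2^2\le\|v\|_\Sigma^2\le f_+\|v\|_2^2$. The rows of $X$ are i.i.d. centered Gaussian vectors with covariance $(\Sigma_{ij})_{1\le i,j\le p}$.

The threshold will depend on $f$ and $\alpha$ only through the non-decreasing sequence
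$$\Lambda_m:=\sup_{v\ne0}\frac{\Delta_m(v)_+^2}{\|v\|_\Sigma^2},\qquad m\ge1,$$
where $v$ is finitely supported. Indicator vectors and the Cauchy–Schwarz inequality give
$$\alpha^2m/f_+\le\Lambda_m\le\alpha^2m/f_-.\tag{2}$$
When $\alpha=1$, the triangle inequality gives $\Lambda_1=1$.

## 3. Main Results and Their Consequences

### 3.1 Statement of Main Results

For a positive definite matrix $H$, let $D(H):=\operatorname{tr}(H-I)-\log\det H$. In particular, $D(y)=y-1-\log y$ for a scalar $y>0$.

Consider a finite set $J$ of positive integers, positive weights $(\theta_m)_{m\in J}$, and a positive definite matrix $H$ indexed by $J$. Write $\theta(A)=\sum_{m\in A}\theta_m$ and $\mu_m=\sqrt{\theta_m\Lambda_m}$, and let $H_A$ be the principal submatrix on $A$. Call $(J,\theta,H)$ *$t$-admissible* if
$$t\,D(H_A)\le\theta(A)\qquad\text{for all }A\subseteq J.$$
Define
$$\tau^*:=\sup\Big\{t:\ \text{some $t$-admissible triple has }\sum_m m\theta_m\le1\text{ and }\mu^TH^{-1}\mu\ge t\Big\}.\tag{3}$$

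**Theorem 1** *Fix $f$ as in Section 2.2 and $\alpha\ge1$. Suppose that $k\to\infty$, $k/p\to0$ and $n/(2k\log(p/k))\to\tau\in(0,\infty)$.*

*(a) If $\tau>\tau^*$, there is $\gamma=\gamma(f,\alpha,\tau)>0$ such that $\mathbb P[\gamma_k(X)\ge\gamma]\to1$.*

*(b) If $\tau<\tau^*$, then $\mathbb P[\gamma_k(X)=0]\to1$.*

Formula (3) describes a null vector. Its large entries form clusters, of which $\theta_mk$ contain $m$ points of $S$. The position of each cluster supplies entropy $\log(p/k)$. This entropy is spent on making the images of the clusters, grouped by size, have an atypical Gram matrix $H$. Every subfamily $A$ must be able to pay its own cost $nD(H_A)/2$. The last condition in (3) says that a diffuse tail can cancel what remains.

The next lemma makes the formula usable. Let $\phi(b):=bD(1/b)=b\log b-b+1$, which increases from $0$ to $\infty$ on $[1,\infty)$.

**Lemma 1** *(a) For every $b>1$,*
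$$\tau^*\log b\le\sup_m\frac{1+(b-1)\Lambda_m}{m}.$$
*(b) Let $m<m'$ and $\pi\in[0,1)$ satisfy $\pi(\Lambda_{m'}/\Lambda_m-1)^2\le1$. Choose $\theta_m:\theta_{m'}=(1-\pi):\pi$ with $m\theta_m+m'\theta_{m'}=1$. Define $b>1$ by $1/\phi(b)=(1-\pi)\Lambda_m+\pi\Lambda_{m'}$. Then*
$$\tau^*\log b\ge\sum_{j\in\{m,m'\}}\theta_j\{1+(b-1)\Lambda_j\}.$$

**Proof** For a triple in (3), the least eigenvalue $y$ of $H$ satisfies $y\le\|\mu\|_2^2/t$. Therefore
$$\sum_j\theta_j\{1+(b-1)\Lambda_j\}\ \ge\ tD(H)+(b-1)ty\ \ge\ t\{D(y)+(b-1)y\}\ =\ t\log b+tD(by).\tag{4}$$
This proves (a).

For (b), let $J=\{m,m'\}$, omitting $m'$ if $\pi=0$. Take $t=b\|\mu\|_2^2$ and
$$H=I-(1-1/b)\,\mu\mu^T/\|\mu\|_2^2.\tag{5}$$
Then $\mu^TH^{-1}\mu=t$ and $tD(H)=\theta(J)$, and equality holds throughout (4) with $y=1/b$. It remains to check admissibility.

Put $q_A=\|\mu_A\|_2^2/\|\mu\|_2^2$. Since $D(1-x)=\sum_{j\ge2}x^j/j$, we have $D(H_A)\le q_A^2D(H)$. Thus it suffices that $q_A^2\le\theta(A)/\theta(J)$. For $A=\{m\}$, this follows from $q_A\le1-\pi$. For $A=\{m'\}$, put $r=\Lambda_{m'}/\Lambda_m$. Then $q_A=\pi r/(1+\pi(r-1))\le\sqrt\pi$, because
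$$1+\pi(r-1)-r\sqrt\pi=(1-\sqrt\pi)\big(1-(r-1)\sqrt\pi\big)\ge0.\qquad\blacksquare$$

**Corollary 1 (When correlation is free)** *Let $\alpha=1$. Then $\tau^*\ge e$, with equality if and only if*
$$\Lambda_m\le\frac{em-1}{e-1}\qquad\text{for all }m\ge2.\tag{6}$$

**Proof** Lemma 1(b) with $m=1$ and $\pi=0$ gives $b=e$ and $\tau^*\ge e$. Under (6), Lemma 1(a) with $b=e$ gives equality.

If (6) fails at $m'$, apply Lemma 1(b) with $m=1$ and a small $\pi>0$. Then $b$ is close to $e$, so $1+(b-1)\Lambda_{m'}>bm'$. Hence $\tau^*>b/\log b\ge e$. ∎

**Corollary 2 (Autoregressive designs)** *Let $\alpha=1$ and $\Sigma_{ij}=a^{|i-j|}$ with $a\in[0,1)$ fixed.*

*(a) We have $\tau^*=e$ if and only if $a\le1/(2e-1)$.*

*(b) For $a>1/(2e-1)$,*
$$\tau^*\le\frac b{\log b},\qquad\text{where }b=\frac{1+a}{2a}.\tag{7}$$
*Equality holds if $a\le0.27$ or $a\ge0.36$.*

*(c) Inequality (7) is strict for $1/3\le a\le0.35$.*

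**Proof** Put $\kappa=(1+a)/(1-a)$, which equals $1/f_-$. We first show that
$$\Lambda_m=1+(m-1)\kappa.\tag{8}$$
Given $S$ and signs $s\in\{\pm1\}^S$, let $z=\Sigma_{\cdot S}\Sigma_{SS}^{-1}s$ be the conditional mean of the process given the values $s$ on $S$. By the Markov property, each $z_j$ with $j\notin S$ combines at most two neighboring signs. If these have correlations $\rho,\rho'$ with coordinate $j$, the coefficients are non-negative and sum to $(\rho+\rho')/(1+\rho\rho')\le1$. So $\|z\|_\infty\le1$, and
$$\langle s,v_S\rangle-\|v_{S^c}\|_1\le\langle z,v\rangle\le(s^T\Sigma_{SS}^{-1}s)^{1/2}\|v\|_\Sigma.$$
Equality holds for $v=\Sigma_{SS}^{-1}s$, extended by zero. If $\rho_i\le a$ are the correlations of consecutive points of $S$, then
$$s^T\Sigma_{SS}^{-1}s=1+\sum_{i<m}\frac{(s_{i+1}-\rho_is_i)^2}{1-\rho_i^2}.$$
This is largest for adjacent points with alternating signs, which proves (8).

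Condition (6) now reads $\kappa\le e/(e-1)$, giving (a).

For the $b$ in (7), we have $1+(b-1)\Lambda_m=bm$ for every $m$, so (7) follows from Lemma 1(a). Since $b<e$, there are $m\ge1$ and $\pi\in[0,1)$ with $1/\phi(b)=(1-\pi)\Lambda_m+\pi\Lambda_{m+1}$. Lemma 1(b) gives equality in (7) whenever its hypothesis holds.

If $m\ge2$, the hypothesis holds because $\Lambda_{m+1}\le2\Lambda_m$. This case occurs when
$$\Lambda_2\phi(b)=\Big(2+\frac1{b-1}\Big)\phi(b)\le1.\tag{9}$$
The left side decreases in $a$, since $\phi$ is convex and vanishes at $1$. It is below $0.98$ at $a=0.36$.

If $m=1$, the hypothesis is $\kappa(1/\phi(b)-1)\le1$. This expression increases in $a$ and is below $0.9$ at $a=0.27$.

Part (c) is proved in Appendix A. ∎

Our second theorem allows $a$ to depend on the dimensions.

**Theorem 2** *There are universal constants $c,c'>0$ with the following property. Let $\Sigma_{ij}=a^{|i-j|}$ with $0\le a<1$, let $2\le k\le p/2$, and put*
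$$\bar n:=\frac{k}{1-a}\log\Big(1+(1-a)\sqrt{p/k}\Big).$$
*With probability at least $1-2e^{-cn}$, the RN condition of order $k$ holds if $n\ge c'\bar n$, and fails if $n\le c\bar n$.*

**Remarks:**

(a) Theorem 1 has no intermediate phase. Below the threshold the cone contains an exact null vector, and above it the RE constant is bounded away from zero.

(b) Lemma 1(a) uses only the constraint $A=J$, which corresponds to a single union bound. Corollary 2(c) shows that this bound can give the wrong constant, even for autoregressive designs. For $0.27<a<0.36$ the threshold is given by (3), but we do not claim a closed form.

### 3.2 Comparison to Related Work

Zhou (2009), Rudelson and Zhou (2013) and Oliveira (2016) extend sufficient conditions such as (1) to wider classes of distributions. They do not identify a threshold.

The closest result is that of Donoho and Tanner (2009), who obtain the sufficient constant $2e$ for independent covariates by counting the expected number of faces lost by a projected cross-polytope. Also for independent entries, Dong et al. (2026) find the limits of restricted isometry constants of fixed order when $n$ is proportional to $\log p$.

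For correlated designs, the precise results that we know concern one signal chosen independently of $X$. These include Wainwright (2009), the conic phase transition of Amelunxen et al. (2014), and Celentano et al. (2023). The RN condition allows the support and signs to depend on $X$, and this is the source of the entropy constraints in (3). We are not aware of an earlier exact threshold for uniform recovery under non-trivial Toeplitz correlation.

The scale $\sqrt{kp}$ in Theorem 2 has a precedent in Cai and Xu (2015). They obtain it, up to a logarithm, for total variation minimization, which is closely related to the limit $a\to1$.

Several ideas in our proofs come from elsewhere. Entropy constraints on all subfamilies occur in the multivariate covering lemma (El Gamal and Kim, 2011) and in Bolthausen and Kistler (2006). Boosting a second moment bound by concentration follows Frieze (1990). The volume estimate in Lemma 2 follows Gluskin (1989). Cancellation by a diffuse vector uses the $\ell_1$-quotient property (Wojtaszczyk, 2010).

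### 3.3 Some Illustrative Examples

**Example 1 (Fixed autoregressive correlation)** The RN threshold, in units of $k\log(p/k)$, is $2e\approx5.44$ throughout $0\le a\le1/(2e-1)$. It is about $7.40$ at $a=0.5$ and about $39.0$ at $a=0.9$.

For general $\alpha$, inequality (2) and the alternating vectors above give $\sup_m\Lambda_m/m=\alpha^2\kappa$. Take $J=\{m\}$ and $H=1$ in (3), and apply Lemma 1(a) with $b=1+1/(\alpha\sqrt\kappa)$ and $\log b\ge1-1/b$. This yields
$$\alpha^2\kappa\le\tau^*\le(1+\alpha\sqrt\kappa)^2.$$
The squared population RE constant tends to $1/\kappa$. Thus the factor $(1+\alpha)^2/\gamma^2$ in (1) is within a factor four of $\tau^*$, for all $a$ and $\alpha$.

**Example 2 (Weak correlation of any range)** By (2), condition (6) holds whenever $f_-\ge1-1/(2e-1)$, however slowly the correlations decay. Conversely, $\Lambda_2\ge2/(1-|\Sigma_{ij}|)$ for $i\ne j$. A correlation exceeding $1/(2e-1)$ in absolute value at any one lag therefore raises the RN threshold.

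**Example 3 (Near a unit root)** If $1-a\le\sqrt{k/p}$, Theorem 2 gives a threshold of order $\sqrt{kp}$. For $1-a=k/p$, condition (1) asks for order $p\log p$ samples. In this regime (1) can be improved polynomially.

## 4. Proof of Theorem 1

### 4.1 Proof Outline

Write $L=\log(p/k)$ and $\lambda=\sqrt{2L}$. Then $\lambda\sqrt k\sim\sqrt{n/\tau}$, $k=o(n)$ and $\log p=o(n)$. "With high probability" means with probability tending to one. There are three steps.

1. We bound the cancellation available from columns far from the support, and show that it cannot improve on (3).
2. We split each vector in the cone into clusters and apply a union bound to every subfamily of cluster sizes. This proves part (a).
3. We realize a given triple by a second moment argument and cancel the residual exactly. This proves part (b).

We need two crude estimates. If $Y$ is a centered Gaussian vector in $\mathbb R^p$ with variances at most one, then
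$$\langle Y,v\rangle\le\lambda\|v\|_1+\|(|Y|-\lambda)_+\|_2\|v\|_2,\qquad \mathbb E\|(|Y|-\lambda)_+\|_2^2\le pe^{-\lambda^2/2}=k.$$
By (G3) in Appendix B, there is therefore $\delta_0=\delta_0(f,\tau)>0$ such that, with high probability,
$$\|Xv\|_2\ge\tfrac12\sqrt{f_-n}\quad\text{whenever }\|v\|_2=1\text{ and }\|v\|_1\le\delta_0\sqrt k.\tag{10}$$
Put $\|v\|_*=\|v\|_2+\|v\|_1/\sqrt k$. By (G1), a Gaussian design $Z$ with row covariance at most $\nu I$ satisfies, with high probability,
$$\|Zv\|_2\le c(\tau)\sqrt{\nu n}\,\|v\|_*\quad\text{for all }v.\tag{11}$$

Given $\varepsilon\in(0,1/2)$, choose an even trigonometric polynomial $f'$ of degree at most $R\ge1$ with $(1-\varepsilon)f\le f'\le f$. Its covariance $\Sigma'$ vanishes at lags above $R$. We may write $X=X'+X''$, where $X'$ and $X''$ are independent designs with spectral densities $f'$ and $f-f'$. Bound (11) applies to $X'$ with $\nu=f_+$, and to $X''$ with $\nu=\varepsilon f_+$.

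### 4.2 Cancellation by Distant Columns

For a matrix $Z$ with $n$ rows, define
$$\psi_Z(y):=\min_w\{\|y+Zw\|_2+\lambda\|w\|_1\}.$$

**Lemma 2** *Let $Z$ be deterministic with at most $p$ columns, each of norm at most $\sqrt n+2\sqrt{\log p}$. If $y$ is uniform on the unit sphere, then $\mathbb P[\psi_Z(y)\le s]\le s^ne^{o(n)}$, uniformly in $Z$ and $s>0$.*

**Proof** Let $\mathbb B$ be the Euclidean unit ball and let $|\cdot|$ denote volume. By duality, $\psi_Z$ is the support function of $K=\{z\in\mathbb B:\|Z^Tz\|_\infty\le\lambda\}$. The set $\{\psi_Z\le s\}=sK^\circ$ is convex and contains the origin. By the Blaschke–Santaló inequality,
$$\mathbb P[\psi_Z(y)\le s]\le s^n|K^\circ|/|\mathbb B|\le s^n|\mathbb B|/|K|.$$

Fix $\delta\in(0,1)$ and let $g\sim N(0,I_n)$. For large $n$, (G4) gives
$$\mathbb P[\|Z^Tg\|_\infty\le(1+\delta)\lambda\sqrt n]\ge(1-k/p)^p\ge e^{-2k}.$$
The event $|\|g\|_2/\sqrt n-1|>\delta$ has probability exponentially small in $n$, and $k=o(n)$. Bounding the Gaussian density on the remaining shell gives
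$$|(1+\delta)\sqrt n\,K|\ge\tfrac12e^{-2k}(2\pi)^{n/2}e^{(1-\delta)^2n/2}.$$
Since $|\sqrt n\,\mathbb B|\le(2\pi e)^{n/2}$ and $\delta$ is arbitrary, $|\mathbb B|/|K|\le e^{o(n)}$. ∎

On the scale of $D$, shrinking a vector by a factor $s$ in this way costs at least $-\log s^2$. The next lemma shows that the entropy is at least as well spent on $H$.

**Lemma 3** *Let $(J,\theta,H)$ be $t$-admissible, with $t>\tau^*\sum_m m\theta_m$. If $s\in(0,1]$ satisfies $t\{D(H)-\log s^2\}\le\theta(J)$, then $\mu^TH^{-1}\mu<ts^2$.*

**Proof** Suppose not. Then
$$\Psi(H):=\log(\mu^TH^{-1}\mu)-D(H)\ge\log t-\theta(J)/t.\tag{12}$$
Replace $H$ by a maximizer of $\Psi$ over the compact set of $t$-admissible matrices. Inequality (12) is preserved.

The function $F(A)=\theta(A)-tD(H_A)$ is non-negative and submodular, so the sets on which it vanishes are closed under unions. If $F(J)>0$, some index $j$ therefore lies in none of these sets. Small symmetric changes to row and column $j$ then preserve admissibility. However,
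$$\nabla\Psi(H)=H^{-1}-I-\frac{H^{-1}\mu\mu^TH^{-1}}{\mu^TH^{-1}\mu},\qquad\text{so}\qquad\nabla\Psi(H)\mu=-\mu.$$
The derivative in the direction $e_j\mu^T+\mu e_j^T$ is $-2\mu_j\ne0$, contradicting maximality.

Thus $F(J)=0$, and (12) gives $\mu^TH^{-1}\mu\ge t$. Dividing both $t$ and $\theta$ by $\sum_m m\theta_m$ contradicts (3). ∎

### 4.3 Success Above the Threshold

Fix $t\in(\tau^*,\tau)$ and put $1+\eta=(\tau/t)^{1/4}$. Take $\varepsilon$ small enough that
$$(1+\varepsilon)\tau^*<t,\qquad(1-\varepsilon)(1+\eta)>1,\qquad\varepsilon<\frac{\delta_0}{2(1+\alpha)}.$$
Choose $M$ with $\Lambda_M/M\ge(1-\varepsilon)\sup_m\Lambda_m/m$.

**Decomposition.** Let $\|v\|_2=1$ and $\|v_{S^c}\|_1\le\alpha\|v_S\|_1$, where $|S|=k$. Then $\|v\|_1\le(1+\alpha)\sqrt k$. By (10), we may assume that $\|v\|_1\ge\delta_0\sqrt k$.

Let $N_i$ be the set of indices in $\{1,\dots,p\}$ within distance $iR$ of $S$. The shells $N_{i+1}\setminus N_i$ are disjoint. Hence, for some $i$ bounded in terms of $\varepsilon$ and $\alpha$, the restriction of $v$ to this shell has $\|\cdot\|_*$-norm at most $\varepsilon/2$.

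Let $w$ be the restriction of $v$ to the complement of $N_{i+1}$. Obtain $u$ by restricting $v$ to $N_i$ and rounding toward zero to multiples of $\delta/\sqrt k$. Since $|N_{i+1}|=O(k)$, a small constant $\delta$ gives
$$v=u+w+r,\qquad\|r\|_*\le\varepsilon,\qquad\|u_S\|_1\ge\frac{\delta_0\sqrt k}{2(1+\alpha)}.\tag{13}$$

Call the maximal intervals $B$ of $N_{i+1}$ *clusters*. Each contains $m_B\ge1$ points of $S$, and its *type* is $\min(m_B,M)$. The supports of the restrictions $u_B$ are more than $R$ apart. Let $u^{(m)}$ be the sum of the $u_B$ of type $m$, and let $J=\{m:u^{(m)}\ne0\}$. For $m\in J$, set
$$\theta_m^0=\frac1{km}\sum_{B\text{ of type }m}m_B,\qquad\theta_m=\theta_m^0+\frac\varepsilon{M^2},\qquad\zeta_m=\|u^{(m)}\|_{\Sigma'}.$$
There are at most $\theta_m^0k$ clusters of type $m$, and $\sum_m m\theta_m\le1+\varepsilon$.

Let $H$ be the Gram matrix of the vectors $X'u^{(m)}/(\zeta_m\sqrt n)$. Let $Z$ consist of the columns of $X'$ at distance more than $R$ from the support of $u$. These include all columns used by $w$. Put $s=\psi_Z(X'u)/\|X'u\|_2$.

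**Lemma 4** *With high probability, simultaneously for all these decompositions, $(J,\theta,H)$ is $\tau$-admissible and $\tau\{D(H)-\log s^2\}\le\theta(J)$.*

**Proof** Fix $A\subseteq\{1,\dots,M\}$ and the values $(\theta^0_m)_{m\in A}$. There are only polynomially many such choices in $k$. We count the possible families $(u^{(m)})_{m\in A}$.

For $j\le k$, we have $\log\binom pj\le jL+k$. So the left endpoints of the clusters can be chosen in at most $\exp(\theta^0(A)kL+O(k))$ ways. Their total length is $O(k)$, so their lengths and types contribute a factor $e^{O(k)}$. After scaling, the rounded entries form an integer vector whose dimension and $\ell_1$-norm are $O(k)$, which contributes another such factor. The total is at most
$$\exp(\theta^0(A)kL+o(n)).\tag{14}$$

For a fixed family, the vectors $X'u^{(m)}/\zeta_m$ are independent standard Gaussian vectors. By (G5),
$$\mathbb P[\tau D(H_A)>\theta(A)]\le\exp(-\theta(A)kL+o(n)).\tag{15}$$

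When $A=J$, the family also determines which columns form $Z$, and $Z$ is independent of these vectors. By rotation invariance, the direction of $X'u$ is uniform given $H$ and $Z$. When $Z$ satisfies the column bound of Lemma 2, we therefore have
$$\mathbb P[-\log s^2\ge x\mid H,Z]\le e^{-nx/2+o(n)}.$$
Split $[0,\theta(J)/\tau]$ into finitely many short intervals for the value of $D(H)$, and combine this bound with (G5). Letting the mesh tend to zero shows that, on the column event, (15) also holds with $D(H)-\log s^2$ in place of $D(H_A)$.

With high probability, the column bound holds for all columns of $X'$ at once. Since $\theta(A)\ge\theta^0(A)+\varepsilon/M^2$ for non-empty $A$, a union bound using (14) completes the proof. ∎

**Completion of part (a).** Put $G=\sum_B\sqrt{\Lambda_{m_B}}\,\|u_B\|_\Sigma$. The cone inequality, the definition of $\Lambda_m$, and (2) give
$$\|w\|_1\le G+\alpha\varepsilon\sqrt k,\qquad G\ge\sqrt{f_-/f_+}\,\|u_S\|_1.\tag{16}$$
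By the choices of $M$ and $f'$,
$$\sum_{B\text{ of type }m}\Lambda_{m_B}\le\frac{k\theta_m\Lambda_m}{1-\varepsilon},\qquad\sum_{B\text{ of type }m}\|u_B\|_\Sigma^2\le\frac{\zeta_m^2}{1-\varepsilon}.$$
Hence $(1-\varepsilon)G\le\sqrt k\,\langle\mu,\zeta\rangle$. The conclusions of Lemma 4 remain true with $t<\tau$ in place of $\tau$, so Lemma 3 gives
$$\langle\mu,\zeta\rangle^2\le(\mu^TH^{-1}\mu)(\zeta^TH\zeta)\le ts^2\|X'u\|_2^2/n=t\,\psi_Z(X'u)^2/n.$$
For large $n$, it follows that
$$\|X'(u+w)\|_2+\lambda\|w\|_1\ge\psi_Z(X'u)\ge(1-\varepsilon)\sqrt{\frac n{kt}}\,G\ge(1+\eta)\lambda G.$$

Finally, $Xv=X'(u+w)+X'r+X''v$. By (11) and (16),
$$\|Xv\|_2\ge\eta\lambda G-c_1\sqrt{\varepsilon n}.$$
By (13) and (16), $\eta\lambda G\ge c_2\sqrt n$. The positive constants $c_1,c_2$ do not depend on $\varepsilon$, so a sufficiently small $\varepsilon$ proves part (a).

### 4.4 Failure Below the Threshold

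Choose $t>\tau$ and a $t$-admissible triple satisfying the conditions in (3). Put
$$\zeta=H^{-1}\mu,\qquad E=\langle\mu,\zeta\rangle=\zeta^TH\zeta\ge t.$$
Take $k_m=\lfloor\theta_mk\rfloor$ indices of type $m$ for each $m\in J$, for a total of $N\le k$ indices. Give an index $i$ of type $m$ the weight $x_i=\zeta_m/\sqrt{k_m}$.

**Lemma 5** *Let $\xi_{i,q}$, for $i\le N$ and $q\le Q$, be independent $N(0,I_n)$ vectors, where $\log Q\sim L$. For each $\varepsilon>0$, with high probability,*
$$\Phi:=\min_{q_1,\dots,q_N}\Big\|\sum_ix_i\xi_{i,q_i}\Big\|_2\le(1+\varepsilon)\sqrt{nE}.$$

**Proof** Let $U$ be the $N\times|J|$ matrix whose columns are the normalized indicators of the types, and put $\Gamma=I+U(H-I)U^T$. Then $x=U\zeta$ and $x^T\Gamma x=E$.

For $T\subseteq\{1,\dots,N\}$, let $\pi_m$ be the fraction of type $m$ lying in $T$. Let $A$ be a random subset of $J$ that contains each $m$ independently with probability $\pi_m$. Multilinearity of the determinant gives
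$$\det\Gamma_T=\det\big(I+\operatorname{diag}(\pi)(H-I)\big)=\mathbb E\det H_A.$$
Also $\operatorname{tr}(\Gamma_T-I)=\mathbb E\operatorname{tr}(H_A-I)$. By Jensen's inequality and admissibility,
$$D(\Gamma_T)\le\mathbb ED(H_A)\le\sum_m\pi_m\theta_m/t.$$
Since $t>\tau$, for large $n$ we obtain
$$\tfrac n2D(\Gamma_T)\le|T|\log Q\qquad\text{for all }T.\tag{17}$$

Let $P$ and $P^*$ be the laws of an $n\times N$ matrix $\Xi$ with i.i.d. $N(0,I)$ and $N(0,\Gamma)$ rows, respectively. Let $\mathcal L_T$ be the likelihood ratio of $P^*$ to $P$ for the columns in $T$, and let $\mathcal L$ be the full ratio. Fix $\delta>0$, and let $\mathcal E$ be the event that
$$\|\Xi x\|_2\le(1+\delta)\sqrt{nE}\qquad\text{and}\qquad\log\mathcal L_T\le\tfrac n2D(\Gamma_T)+\delta n\ \text{ for all }T.$$
Under $P^*$, the variable $\log\mathcal L_T-\frac n2D(\Gamma_T)$ is a sum of $n$ independent centered quadratic forms in standard Gaussians. Each has rank at most $|J|$ and operator norm at most $\|H-I\|$. Bernstein's inequality and $2^N=e^{o(n)}$ show that $P^*(\mathcal E)\to1$.

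Let $W$ be the average of $\mathcal L1_{\mathcal E}$ over the $Q^N$ matrices $(\xi_{1,q_1},\dots,\xi_{N,q_N})$. Then $\mathbb EW=P^*(\mathcal E)$. Consider two choices that agree exactly on $T$. Conditioning on their common columns bounds the expected product of their terms by
$$\mathbb E_P\big[\mathcal L_T^2\,1\{\log\mathcal L_T\le\tfrac n2D(\Gamma_T)+\delta n\}\big]\le e^{nD(\Gamma_T)/2+\delta n}.$$
Such pairs form a fraction at most $Q^{-|T|}$ of all pairs. By (17), $\mathbb EW^2\le2^Ne^{\delta n}$. Hence, for large $n$,
$$\mathbb P[\Phi\le(1+\delta)\sqrt{nE}]\ge\mathbb P[W>0]\ge e^{-2\delta n}.$$

The function $\Phi$ is $\|\zeta\|_2$-Lipschitz in the Gaussian array. Concentration gives $\mathbb E\Phi\le(1+\delta)\sqrt{nE}+2\|\zeta\|_2\sqrt{\delta n}$. Taking $\delta$ small and applying concentration again proves the lemma. ∎

**The clusters.** For each $m\in J$, choose a finitely supported $v_m$ with $\|v_m\|_{\Sigma'}=1$ and $\Delta_m(v_m)\ge(1-\varepsilon)\sqrt{\Lambda_m}$. These vectors satisfy $\|v_m\|_2^2\le2/f_-$ and $\|v_m\|_1\le(1+\alpha)\sqrt m\|v_m\|_2$, whatever the value of $\varepsilon$.

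In the first half of the coordinates, place intervals of constant length that are more than $R$ apart and can each hold a translate of any $v_m$. Allocate $Q\asymp p/k$ of these intervals to each index $i\le N$. The images under $X'$ of the corresponding translates are independent standard Gaussian vectors.

Lemma 5 selects one translate for each $i$. Let $u$ be their sum with weights $x_i$. Then $\|u\|_*$ is bounded independently of $\varepsilon$. Using (11) for $X''$, and $\sum_m mk_m\le k$, we have with high probability
$$\|Xu\|_2\le(1+O(\sqrt\varepsilon))\sqrt{nE},\qquad\Delta_k(u)\ge\sum_m|\zeta_m|\sqrt{k_m}\,\Delta_m(v_m)\ge(1-2\varepsilon)\sqrt k\,E.\tag{18}$$

**The tail.** In the second half of the coordinates, take $n$ disjoint intervals of length $\lfloor p/(2n)\rfloor$. Let $V$ consist of the averages of $n$ coordinate vectors, one from each interval.

In the notation of Appendix B, $\sigma(V)\le\sqrt{f_+/n}$, and $\omega(V)$ is the expected maximum of one row of $X$ over one interval. Correlations tend to zero with the lag, and $\log(p/n)\sim L$. Sudakov–Fernique comparison on a subgrid of large constant spacing therefore gives $\omega(V)\ge(1-o(1))\lambda$.

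By (G2), with high probability $X\operatorname{conv}(V)$ contains the centered ball of radius $(1-o(1))\lambda$. So some $w$ supported on the second half satisfies $Xw=-Xu$ and
$$\|w\|_1\le(1+O(\sqrt\varepsilon))\sqrt{k\tau E}.$$
Since $E>\tau$, (18) shows that $\|w\|_1<\Delta_k(u)$ when $\varepsilon$ is small. Then $u+w$ is a nonzero null vector with $\Delta_k(u+w)>0$. This proves part (b). ∎

## 5. Proof of Theorem 2

Take $\alpha=1$. Put $d=1-a$ and $z=d\sqrt{p/k}$, so that $\bar n=(k/d)\log(1+z)$ and $k\log2\le\bar n\le\sqrt{kp}$. Write one row as $Y=\Sigma^{1/2}g$, with $\Sigma$ now the $p\times p$ covariance and $g$ standard Gaussian. All implied constants in this section are universal.

### 5.1 Upper Bound

Let $V=\{v:\Delta_k(v)\ge0,\ \|v\|_\Sigma=1\}$. By (G3), it suffices to show that $\omega(V)^2\lesssim\bar n$. Since $f_-\ge d/2$, every $v\in V$ has $\|v\|_1\le\sqrt{8k/d}$.

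For an orthogonal projection $\Pi$ and $h>0$, let $\mathcal A=\{x:\|\Sigma^{1/2}(I-\Pi)x\|_\infty\le h\}$. For $v\in V$,
$$\langle Y,v\rangle\le\|\Pi g\|_2+\operatorname{dist}(g,\mathcal A)+h\|v\|_1.$$
Concentration gives $(\mathbb E\operatorname{dist}(g,\mathcal A))^2\le-2\log\mathbb P[g\in\mathcal A]$. Hence
$$\omega(V)^2\lesssim\operatorname{rank}\Pi-\log\mathbb P[g\in\mathcal A]+h^2k/d.\tag{19}$$
Also $\mathbb E(Y_i-Y_j)^2\le2d|i-j|$, so comparison with a random walk gives
$$\mathbb E\max_{0\le j<q}|Y_{i+j}-Y_i|\lesssim\sqrt{dq}.\tag{20}$$

Suppose that $z\le1$. Use $r\lesssim\sqrt{kp}$ blocks of length at most $q=\lceil\sqrt{p/k}\rceil$. Let $\Pi$ project onto the span of the vectors $\Sigma^{1/2}e_i$, with $i$ ranging over the first indices of the blocks. By Jensen's inequality and (20), the expected maximum modulus of $\Sigma^{1/2}(I-\Pi)g$ on each block is $O(\sqrt{dq})$. For some $h\lesssim\sqrt{dq}$, Markov's inequality and (G4) then give $\mathbb P[g\in\mathcal A]\ge2^{-r}$. So (19) is $O(\sqrt{kp})=O(\bar n)$.

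Suppose that $z>1$. Take $\Pi=0$ and at most $2pd$ blocks of length at most $\lceil1/d\rceil$. By (20) and concentration, there is $h\lesssim\sqrt{\log(1+z)}$ such that $|Y|$ exceeds $h$ on any given block with probability at most $(1+z)^{-2}$. By (G4),
$$-\log\mathbb P[g\in\mathcal A]\lesssim pd/z^2=k/d.$$
Again (19) is $O(\bar n)$.

### 5.2 Lower Bound

The proof of (8) gives a vector $u$ on the first $k$ coordinates with $\|u\|_1\ge1$ and $\|u\|_\Sigma^2=1/\Lambda_k\le2d/k$. If $n\le c\bar n$, then with probability at least $1-e^{-n/2}$,
$$\|Xu\|_2\le3\sqrt{nd/k}\le3\sqrt{c\log(1+z)}.\tag{21}$$

Let $N=Kn$ for a large universal integer $K$, and put $q=\lfloor p/(4N)\rfloor$. If $c\le1/(8K)$, then $q\ge p/(8N)$ and $dq\ge z$. Among the last $p-k$ coordinates, place $N$ intervals $[l_i,l_i+q]$ with $l_{i+1}=l_i+2q$. Let $V$ consist of the vectors
$$\frac1{2N}\sum_{i\le N}(e_{j_i}-e_{j_i'}),\qquad j_i,j_i'\in[l_i,l_i+q].$$
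Then
$$\omega(V)=\mathbb E\max_{1\le j\le q+1}Y_j\ge c_0\sqrt{\log(1+dq)}.$$
For $dq\le2$, this follows by using the two endpoints. For $dq>2$, it is Sudakov's minoration at spacing $\lceil1/d\rceil$.

Each difference $Y_{j_i}-Y_{j_i'}$ has variance at most $2(1-a^q)$. Differences from intervals $i$ and $i+l$ have covariance at most $(1-a^q)^2a^{(2l-1)q}$ in absolute value. Summing gives
$$\sigma(V)^2\le(1-a^q)/N\le2\log(1+dq)/N.$$

For large $K$, (G2) shows that $X\operatorname{conv}(V)$ contains the centered ball of radius $\frac{c_0}2\sqrt{\log(1+z)}$, with probability at least $1-e^{-n/2}$. For small $c$, (21) then provides $w$, supported off the first $k$ coordinates, with $\|w\|_1\le1$ and $X(u+w)=0$. The RN condition fails. ∎

## 6. Conclusion

For Toeplitz covariances with a fixed continuous positive spectral density, and for growing sublinear sparsity, formula (3) gives the exact sample size at which the RN and RE conditions appear. Correlation raises the nullspace threshold only when some cluster violates (6). For fixed autoregressive correlation, the dependence on $\alpha$ and $\gamma$ in (1) is optimal up to a constant. Near a unit root, the nullspace threshold instead has order $\sqrt{kp}$.

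We have not determined the limiting RE constant above the threshold. Exact thresholds for linear sparsity, and for spectral densities with zeros, are also outside the scope of our results.

## Appendix A. Proof of Corollary 2(c)

For $1/3\le a\le0.35$ we have $b\le2$. Also $\Lambda_2\phi(b)>1$, because the left side of (9) decreases in $a$ and exceeds $1.03$ at $a=0.35$.

Suppose that a sequence of triples in (3) has $t\to\bar\tau:=b/\log b$. The left side of (4) is at most $b$, so every gap in (4) tends to zero, as does $D(by)$. Thus the least eigenvalue of $H$ tends to $1/b$, the others tend uniformly to $1$, and
$$\|\mu\|_2^2\to\bar\tau/b,\qquad\theta(J)\to\bar\tau D(1/b).$$
Since $\mu^TH^{-1}\mu\ge t$, the bottom eigenvector aligns with $\mu$. Hence $H$ differs from (5) by $o(1)$ in operator norm.

The $\theta$-weighted mean of $\Lambda_m$ tends to $1/\phi(b)<\Lambda_2$. Along a subsequence, therefore, $\theta_1/\theta(J)\to\pi>0$. For $A=J\setminus\{1\}$, we have $\|\mu_A\|_2^2/\|\mu\|_2^2\to1-\pi\phi(b)>0$. Since $D(H_A)\ge D(\mu_A^TH_A\mu_A/\|\mu_A\|_2^2)$, admissibility gives in the limit
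$$D\big(1/b+(1-1/b)\pi\phi(b)\big)\le(1-\pi)D(1/b).$$
By strict convexity, the left side exceeds the value of the tangent at $1/b$, which is $\{1-(b-1)^2\pi\}D(1/b)$. This contradicts $b\le2$. ∎

## Appendix B. Standard Facts

Gaussian concentration states that a $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by $x$ with probability at most $e^{-x^2/2}$ (Ledoux, 2001).

Let $X$ have $n$ i.i.d. rows distributed as $Y\sim N(0,\Gamma)$. For a compact set $V$, put $\sigma(V)=\max_{v\in V}\|v\|_\Gamma$ and $\omega(V)=\mathbb E\max_{v\in V}\langle Y,v\rangle$. The comparison inequalities of Gordon (1985, 1988), together with concentration, give each of the following with probability at least $1-e^{-x^2/2}$.

**(G1)** $\max_{v\in V}\|Xv\|_2\le\omega(V)+\sigma(V)(\sqrt n+x)$.

**(G2)** $\min_{\|z\|_2=1}\max_{v\in V}\langle z,Xv\rangle\ge\omega(V)-\sigma(V)(\sqrt n+x)$. If the right side is positive, $X\operatorname{conv}(V)$ therefore contains the centered ball of that radius.

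**(G3)** If $\|v\|_\Gamma=1$ on $V$, then $\min_{v\in V}\|Xv\|_2\ge\sqrt{n-1}-\omega(V)-x$.

We use two further Gaussian facts.

**(G4)** Under a centered Gaussian measure, the probability of a finite intersection of symmetric closed convex sets is at least the product of their probabilities (Royen, 2014).

**(G5)** Let $nH$ be the Gram matrix of a fixed number of independent $N(0,I_n)$ vectors. Then $\mathbb P[D(H)\ge x]\le e^{-nx/2+o(n)}$. This is Cramér's theorem with rate function $D/2$ (Dembo and Zeitouni, 1998). By monotonicity, it holds uniformly for $x$ in bounded intervals.

The Blaschke–Santaló inequality states that $|K||K^\circ|\le|\mathbb B|^2$ for a symmetric convex body $K$ with polar $K^\circ$ (Schneider, 2014). Submodularity of $A\mapsto\log\det H_A$ for positive definite $H$ is Koteljanskii's inequality (Horn and Johnson, 2013).

## References

D. Amelunxen, M. Lotz, M. McCoy, and J. Tropp. Living on the edge: phase transitions in convex programs with random data. *Information and Inference*, 3, 2014.

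P. Bickel, Y. Ritov, and A. Tsybakov. Simultaneous analysis of Lasso and Dantzig selector. *Annals of Statistics*, 37, 2009.

E. Bolthausen and N. Kistler. On a nonhierarchical version of the generalized random energy model. *Annals of Applied Probability*, 16, 2006.

J.-F. Cai and W. Xu. Guarantees of total variation minimization for signal recovery. *Information and Inference*, 4, 2015.

M. Celentano, A. Montanari, and Y. Wei. The Lasso with general Gaussian designs with applications to hypothesis testing. *Annals of Statistics*, 51, 2023.

A. Cohen, W. Dahmen, and R. DeVore. Compressed sensing and best k-term approximation. *J. Amer. Math. Soc.*, 22, 2009.

A. Dembo and O. Zeitouni. *Large Deviations Techniques and Applications*. Springer, second edition, 1998.

Z. Dong, T. Jiang, T. Pham, and J. Yao. Extreme principal minors of Wishart and deformed GOE matrices. arXiv:2608.13154, 2026.

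D. Donoho and J. Tanner. Counting faces of randomly projected polytopes when the projection radically lowers dimension. *J. Amer. Math. Soc.*, 22, 2009.

A. El Gamal and Y.-H. Kim. *Network Information Theory*. Cambridge University Press, 2011.

A. Frieze. On the independence number of random graphs. *Discrete Mathematics*, 81, 1990.

E. Gluskin. Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces. *Math. USSR Sbornik*, 64, 1989.

Y. Gordon. Some inequalities for Gaussian processes and applications. *Israel Journal of Mathematics*, 50, 1985.

Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. In *Geometric Aspects of Functional Analysis*. Springer, 1988.

R. Horn and C. Johnson. *Matrix Analysis*. Cambridge University Press, second edition, 2013.

M. Ledoux. *The Concentration of Measure Phenomenon*. American Mathematical Society, 2001.

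R. Oliveira. The lower tail of random quadratic forms with applications to ordinary least squares. *Probability Theory and Related Fields*, 166, 2016.

G. Raskutti, M. Wainwright, and B. Yu. Restricted eigenvalue properties for correlated Gaussian designs. *Journal of Machine Learning Research*, 11, 2010.

T. Royen. A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. *Far East J. Theor. Stat.*, 48, 2014.

M. Rudelson and S. Zhou. Reconstruction from anisotropic random measurements. *IEEE Trans. Info. Theory*, 59, 2013.

R. Schneider. *Convex Bodies: The Brunn–Minkowski Theory*. Cambridge University Press, second edition, 2014.

M. Wainwright. Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Trans. Info. Theory*, 55, 2009.

P. Wojtaszczyk. Stability and instance optimality for Gaussian measurements in compressed sensing. *Foundations of Computational Mathematics*, 10, 2010.

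S. Zhou. Restricted eigenvalue conditions on subgaussian random matrices. arXiv:0912.4045, 2009.
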